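# The optimal dimension-free rate of parallel splitting augmented Lagrangian methods is given by the UMD constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study splitting methods for monotone variational inequalities with two separable blocks and linear constraints, when the constraint violation is measured in an arbitrary norm. We replace the penalty matrix of the parallel splitting augmented Lagrangian method by monotone mappings derived from a Burkholder function, and we give an inexact criterion for the resulting subproblems. For compact feasible sets and exact subproblems, the ergodic error after $t$ rounds is at most $\beta DR/t$. Here $D$ and $R$ are a primal and a dual radius, and $\beta$ is any number above the unconditional martingale difference (UMD) constant of the norm. On $\ell_p$-sums of sufficiently many copies of the norm, $1<p<\infty$, this constant is asymptotically exact, even among randomized methods that solve subproblems with arbitrary everywhere defined monotone penalties. For the $\ell_p$ norm the penalties have a closed form, and the optimal constant is $\max\{p-1,1/(p-1)\}$.

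**Keywords:** variational inequalities; parallel splitting; augmented Lagrangian method; convergence rate; lower complexity bound; UMD space

## 1 Introduction

Our subject is the variational inequality (VI) of finding $v^*\in\Omega$ such that

$$\langle v-v^*,Q(v^*)\rangle\ge0,\quad\forall v\in\Omega,\tag{1}$$

where

$$v=\begin{pmatrix}x\\y\end{pmatrix},\qquad Q(v)=\begin{pmatrix}f(x)\\g(y)\end{pmatrix},\qquad\Omega=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}.\tag{2}$$

The sets $\mathcal X\subseteq\mathbb R^{n_1}$ and $\mathcal Y\subseteq\mathbb R^{n_2}$ are closed and convex, $f$ and $g$ are continuous and monotone on them, and $b\in\mathbb R^m$.

The parallel splitting augmented Lagrangian method (PSALM) of He [1] solves one subproblem in $x$ and one in $y$ simultaneously, and penalizes the constraint through a positive definite matrix $H$. Tao and Yuan [2] and Zhang *et al.* [3] gave inexact versions. Kou, Li and Wang [4] relaxed their criteria and proved an ergodic $O(1/t)$ rate, which the alternating direction method also has [5]. In the Euclidean norm this order cannot be improved by first-order methods [6] or by methods based on Euclidean proximal mappings [7].

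The natural norm for the constraints is often not Euclidean. In the traffic problem of [4], for example, one wants the largest relative overload of a link to be small. The usual estimate then contains the Banach-Mazur distance from the given norm to the Euclidean one, even for the best $H$. For the $\ell_p$ norm this distance is $m^{|1/2-1/p|}$.

Bregman penalties have been proposed for such problems [8]. However, the standard argument for an $O(1/t)$ rate needs strongly convex functions of bounded range on the unit balls of both the norm and its dual. By Kwapień's theorem [9], this forces the norm to be close to Euclidean. Sherman [10] overcame the obstacle for bilinear games between a box and a simplex, by means of a regularizer that couples the primal and dual variables. His method is the closest precedent for ours.

We ask for the best rate that splitting can have in a given norm when the penalties may be chosen freely. Let $E=(\mathbb R^m,\|\cdot\|)$ and $D,R>0$. The error of $\bar v\in\mathcal X\times\mathcal Y$ is

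$$\operatorname{err}(\bar v)=\sup_{v\in\Omega,\ \|Ax\|\le D}\langle\bar v-v,Q(v)\rangle+R\,\|A\bar x+B\bar y-b\|.\tag{3}$$

For $1<p<\infty$, let $\beta_p(E)$ be the UMD constant of $E$, and let $\beta_{p,t}(E)$ be its version for martingales of length $t$. Let $\mathcal E_{p,t}(E)$ be the minimax error after $t$ parallel rounds, for $D=R=1$ and compact $\mathcal X,\mathcal Y$, when the constraint space is an $\ell_p$-sum of arbitrarily many copies of $E$. Our main result is

$$\frac{\beta_{p,t}(E)}{3t}\le\mathcal E_{p,t}(E)\le\frac{\min\{2\beta_{p,t}(E),\beta_p(E)\}}{t}\quad(t\ge2),\qquad\lim_{t\to\infty}t\,\mathcal E_{p,t}(E)=\beta_p(E).\tag{4}$$

This has three consequences.

- Every $\ell_p$ norm, $1<p<\infty$, admits an explicit PSALM with a dimension-free $O(1/t)$ rate and the best possible asymptotic constant.
- A uniform $O(1/t)$ rate characterizes UMD spaces.
- In the high-dimensional worst case, adaptive penalties, randomization and several subproblems per round cannot improve the constant.

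The lower bound needs a dimension that is large in terms of $t$. Some such condition is necessary, since cutting-plane methods converge linearly in a fixed dimension; see [11] for recent results. The faster rates for matrix games in [12] count a different resource, namely products with an unknown matrix when the feasible sets are simple and known.

The special functions that we use are due to Burkholder [13, 14]. Foster, Rakhlin and Sridharan [15] applied them to online learning, and Srebro, Sridharan and Tewari [16] related mirror descent to martingale type. We know of no earlier link between the UMD property and operator splitting. The random hard instance with small offsets follows an idea of Nemirovski [17]; see also [18].

Section 2 gives the definitions and constructs the functions from which the penalties are obtained. Section 3 describes the method, and Section 4 proves (4). Section 5 applies the results to split feasibility and traffic equilibrium problems, and Section 6 concludes.

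## 2 Preliminaries

We write $\|\cdot\|_*$ for the dual norm and $\|\cdot\|_2$ for the Euclidean norm. Throughout, $1<p<\infty$, $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. The space $\ell_p^N(E)$ is $E^N$ with the norm $(\sum_i\|z_i\|^p)^{1/p}$. All martingales are defined on finite probability spaces. Standard facts on monotone mappings can be found in [19, Chapter 12].

**Definition 2.1** The number $\beta_{p,n}(E)$ is the least $\beta$ such that

$$\mathbb E\Big\|\sum_{k=1}^n\epsilon_k(Z_k-Z_{k-1})\Big\|^p\le\beta^p\,\mathbb E\|Z_n\|^p$$

for all $E$-valued martingales $Z_0,\dots,Z_n$ and all fixed signs $\epsilon_k=\pm1$. These numbers increase with $n$ to the *UMD constant* $\beta_p(E)$.

Including a term $\epsilon_0Z_0$ in the sum gives the same $\beta_p(E)$. A Banach space is called UMD if these constants are bounded over its finite-dimensional subspaces [20]. Applying the definition to each coordinate gives

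$$\beta_{p,n}\big(\ell_p^N(E)\big)=\beta_{p,n}(E).\tag{5}$$

Burkholder [13] proved that $\beta_p(\mathbb R)=p^*-1$.

**Definition 2.2** A $C^1$ function $U:\mathbb R^m\times\mathbb R^m\to\mathbb R$ is *admissible with constant $\beta$* if the following hold.

(a) The functions $d\mapsto U(z+d,\zeta+d)$ and $d\mapsto U(z+d,\zeta-d)$ are concave for all $z,\zeta$.

(b) $U(z,\cdot)$ is convex, $U(\cdot,\zeta)$ is concave, and $U(z,\zeta)/\|z\|\to-\infty$ as $\|z\|\to\infty$.

(c) $\nabla U(0,0)=0$, and $U(z,\zeta)-U(0,0)\ge R\|\zeta\|-\beta DR$ whenever $\|z\|\le D$.

To verify (c), put $c=R/(p(\beta D)^{p-1})$ and $V_\beta(z,\zeta)=c(\|\zeta\|^p-\beta^p\|z\|^p)$. The tangent line of $a\mapsto ca^p$ at $a=\beta D$ gives

$$V_\beta(z,\zeta)\ge R\|\zeta\|-\beta DR+c\beta^p(D^p-\|z\|^p).\tag{6}$$

The next two lemmas put Burkholder's constructions in the form that we need.

**Lemma 2.1** *For every $\beta>\beta_p(E)$ there is an admissible function with constant $\beta$.*

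*Proof* Let $V=V_{\beta_p(E)}$ and define

$$U_0(z,\zeta)=\sup\ \mathbb E\,V\Big(Z_n,\ \zeta+\sum_{k=1}^n\epsilon_k(Z_k-Z_{k-1})\Big),$$

where the supremum is over all $n$, all signs and all martingales with $Z_0=z$. Then $U_0\ge V$ and $U_0(0,0)=0$. The function $U_0$ is even in each variable, and it is convex in $\zeta$ as a supremum of convex functions.

Let $\theta d_1+(1-\theta)d_2=0$ with $0<\theta<1$, and let $\epsilon=\pm1$. Start a martingale with the step $d_1$ or $d_2$, with probabilities $\theta$ and $1-\theta$. Continue it first on one branch and then on the other, keeping the idle branch constant. This gives

$$U_0(z,\zeta)\ge\theta U_0(z+d_1,\zeta+\epsilon d_1)+(1-\theta)U_0(z+d_2,\zeta+\epsilon d_2).\tag{7}$$

In particular $U_0(d,d)\le-V(d,d)$ and $U_0(d+e,d-e)\le2U_0(d,d)-V(d-e,d+e)$. Hence $U_0$ is locally bounded, and it satisfies (a).

Take $d_2=-d_1$ in (7), average over $\epsilon$, and use convexity in $\zeta$. It follows that $U_0$ is midpoint concave, hence concave, in $z$. A finite concave-convex function is continuous. Evenness also gives $U_0(z,\zeta)\le U_0(0,\zeta)$.

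Let $\chi_\eta$ be a smooth even probability density supported in a ball of radius $\eta$, and put $U=U_0*\chi_\eta-\eta\|z\|_2^2$. Properties (a) and (b) hold, and $\nabla U(0,0)=0$ because $U$ is even. As $\eta\to0$ we have $U(0,0)\to0$. By (6), $U(z,\zeta)\ge R\|\zeta\|-\beta_p(E)DR-o(1)$ uniformly for $\|z\|\le D$ and $\zeta\in\mathbb R^m$. Thus (c) holds for small $\eta$. □

**Lemma 2.2** *Let $E=\ell_p^m$ and $\beta=p^*-1$. For scalars $z,\zeta$ put*

$$\varphi(z,\zeta)=|\zeta|^p-\beta^p|z|^p,\qquad\psi(z,\zeta)=p\Big(1-\frac1{p^*}\Big)^{p-1}(|\zeta|-\beta|z|)(|z|+|\zeta|)^{p-1}.$$

*Let $u=\psi$ where $(p-2)(|\zeta|-\beta|z|)\ge0$, and let $u=\varphi$ elsewhere. Then*

$$U(z,\zeta)=\frac{R}{p(\beta D)^{p-1}}\sum_{i=1}^mu(z_i,\zeta_i)\tag{8}$$

*is admissible with constant $p^*-1$.*

*Proof* If $p=2$, then $u=\zeta^2-z^2$ and the claim follows from (6). Let $p\ne2$. By symmetry it suffices to compute for $z,\zeta\ge0$.

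On the ray $\zeta=\beta z$, both $\varphi$ and $\psi$ vanish and have gradient $p\zeta^{p-1}(-\beta,1)$. On the axis where $\psi$ is used, its normal derivative vanishes. Hence $u$ is $C^1$, and $\nabla u(0,0)=0$ by homogeneity.

Put $\kappa=(p-2)z$ if $p>2$, and $\kappa=(2-p)\zeta$ if $p<2$. The Hessian of $\psi$ is a positive multiple of

$$\begin{pmatrix}-(z+\zeta+\kappa)&-\kappa\\-\kappa&z+\zeta-\kappa\end{pmatrix},$$

and $0\le\kappa\le z+\zeta$ where $u=\psi$. The Hessian of $\varphi$ is $p(p-1)\operatorname{diag}(-\beta^2(\beta z)^{p-2},\zeta^{p-2})$, and $\zeta^{p-2}\le(\beta z)^{p-2}$ where $u=\varphi$.

Thus, away from finitely many lines, the second derivative of $u$ is nonpositive in the directions $(1,0)$ and $(1,\pm1)$, and nonnegative in the direction $(0,1)$. Since $u$ is $C^1$, the concavity and convexity in (a) and (b) follow. For fixed $\zeta$, the ratio $u(z,\zeta)/|z|^p$ has a negative limit at infinity, which completes (b).

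Finally, Burkholder's pointwise inequality $\psi\ge\varphi$ (see [14] or [20, Section 4.5]) gives $U\ge V_\beta$. So (c) follows from (6). □

**Lemma 2.3** *Let $h:\mathbb R^m\times\mathbb R^m\to\mathbb R$ be convex with $h(z,\mu)\ge\langle z,\mu\rangle$. There is a maximal monotone mapping $H$ with domain $\mathbb R^m$ such that, whenever $\hat\mu\in H(\hat z)$,*

$$\langle z-\hat z,\hat\mu\rangle+\langle\hat z,\mu\rangle\le h(z,\mu),\quad\forall z,\mu.\tag{9}$$

*Proof* The infimum of a chain of convex functions is convex. By Zorn's lemma, there is a minimal convex function between $\langle z,\mu\rangle$ and $h$. Martínez-Legaz and Svaiter [21] proved that, on a reflexive space, every minimal convex majorant of the duality product is the Fitzpatrick function of a maximal monotone mapping $H$. That function is the supremum of the left side of (9) over the graph of $H$, so (9) holds.

Given $z$, Minty's theorem provides $z_j$ with $\mu_j:=j(z-z_j)\in H(z_j)$. By (9), $j\|z-z_j\|_2^2\le h(z,0)$, so $z_j\to z$. Also by (9), $\|\mu_j\|_2\le\max\{h(z',0)\mid\|z'-z_j\|_2\le1\}$, so $\{\mu_j\}$ is bounded. The graph of $H$ is closed, and therefore $H(z)\ne\emptyset$. □

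We now specify the methods among which optimality is claimed.

**Definition 2.3** An *$x$-subproblem* is given by a maximal monotone mapping $P$ with domain $\mathbb R^{n_1}$. Its answer is a pair $\hat x\in\mathcal X$, $\nu\in P(\hat x)$ with

$$\langle x-\hat x,f(\hat x)+\nu\rangle\ge0,\quad\forall x\in\mathcal X.\tag{10}$$

If there are several such pairs, any of them may be returned. A $y$-subproblem is defined in the same way.

A *splitting method* knows $A$, $B$, $b$, $D$, $R$ and the norm, and learns about the blocks only through subproblems. In each *round*, each block solves at most $J$ subproblems. Each subproblem may depend on a random seed, on all answers from earlier rounds, and on earlier answers of the same block in the current round.

An answer exists whenever $\mathcal X$ is nonempty and compact. Definition 2.3 includes projections, linear minimization, and exact augmented Lagrangian subproblems with arbitrary penalty and proximal matrices. An alternating sweep counts as two rounds.

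Take $D=R=J=1$, and set $\operatorname{err}=+\infty$ outside $\mathcal X\times\mathcal Y$. Consider all problems (1)-(2) with constraint space $E$, compact $\mathcal X,\mathcal Y$, and a solution satisfying $\|Ax^*\|\le1$. Let $e_t(E)$ be the infimum, over methods with $t$ rounds, of the worst expected error on these problems. We define

$$\mathcal E_{p,t}(E)=\sup_{N\ge1}e_t\big(\ell_p^N(E)\big).$$

## 3 The inexact PSALM with Burkholder penalties

The method keeps two vectors in the constraint space. The vector $z^k$ estimates $Ax^*=b-By^*$, and $\zeta^k$ is the sum of all past residuals. We write $\nabla_\pm U=\nabla_zU\pm\nabla_\zeta U$.

**Step 0** Choose an admissible function $U$, numbers $r,s>0$ and points $x^0,y^0$. Set $z^0=\zeta^0=0$ and $k=0$.

**Step 1** Prediction step. Carry out S1.1, and then S1.2 and S1.3 in parallel.

**S1.1** Set $\lambda^k=-\nabla_\zeta U(z^k,\zeta^k)$ and define the penalties

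$$\begin{aligned}H_1^k(d)&=\tfrac12\big[\nabla_-U(z^k,\zeta^k)-\nabla_-U(z^k+d,\zeta^k+d)\big],\\H_2^k(d)&=\tfrac12\big[\nabla_+U(z^k-d,\zeta^k+d)-\nabla_+U(z^k,\zeta^k)\big].\end{aligned}\tag{11}$$

**S1.2** Find $\hat x^k\in\mathcal X$ and $\xi_x^k$ such that, with $\lambda_1^k=\lambda^k-H_1^k(A\hat x^k-z^k)$,

$$\langle x-\hat x^k,f(\hat x^k)-A^T\lambda_1^k-\xi_x^k\rangle\ge0,\quad\forall x\in\mathcal X,\tag{12}$$

$$\|\xi_x^k\|_2^2\le2r\langle x^k-\hat x^k,\xi_x^k\rangle.\tag{13}$$

**S1.3** Find $\hat y^k\in\mathcal Y$ and $\xi_y^k$ such that, with $\lambda_2^k=\lambda^k-H_2^k(z^k+B\hat y^k-b)$,

$$\langle y-\hat y^k,g(\hat y^k)-B^T\lambda_2^k-\xi_y^k\rangle\ge0,\quad\forall y\in\mathcal Y,\tag{14}$$

$$\|\xi_y^k\|_2^2\le2s\langle y^k-\hat y^k,\xi_y^k\rangle.\tag{15}$$

**Step 2** Correction step. Set

$$x^{k+1}=x^k-\xi_x^k/r,\qquad y^{k+1}=y^k-\xi_y^k/s,\qquad\zeta^{k+1}=\zeta^k+A\hat x^k+B\hat y^k-b,$$

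and find $z^{k+1}$ such that

$$\nabla_zU(z^{k+1},\zeta^{k+1})=\nabla_zU(z^k,\zeta^k)+\lambda_1^k-\lambda_2^k.\tag{16}$$

Increase $k$ by one and return to Step 1.

The output after $t$ rounds is $\bar v_t=(\bar x_t,\bar y_t)=\frac1t\sum_{k<t}(\hat x^k,\hat y^k)$.

**Remark 3.1** Since $U$ is concave-convex, the mapping $(-\nabla_zU,\nabla_\zeta U)$ is monotone. Testing this on pairs of points whose difference is $(d,d)$ or $(-d,d)$ shows that $H_1^k$ and $H_2^k$ are monotone. They are also continuous. Equation (16) is the optimality condition for maximizing $U(\cdot,\zeta^{k+1})$ minus a linear function, so it is solvable by (b).

**Remark 3.2** The criterion (13) is that of Solodov and Svaiter [22]. It is equivalent to $\|\xi_x^k-r(x^k-\hat x^k)\|_2\le r\|x^k-\hat x^k\|_2$, and it involves neither $A$ nor the penalty. Three choices satisfy it.

- The *exact* version takes $\xi_x^k=0$. It is solvable if $\mathcal X$ is compact.
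- The proximal version takes $\xi_x^k=r(x^k-\hat x^k)$. It is always solvable, by strong monotonicity.
- If $f$ is $L_f$-Lipschitz in the Euclidean norm and $r\ge L_f$, one may take $\xi_x^k=r(x^k-\hat x^k)+f(\hat x^k)-f(\tilde x^k)$, where $\tilde x^k$ is the projection of $x^k$ onto $\mathcal X$. This freezes $f$ in the subproblem.

In contrast to [4], the penalty remains in the subproblem, so the subproblem is not a single projection.

**Remark 3.3** For $U=\frac12(\langle H\zeta,\zeta\rangle-\langle Hz,z\rangle)$ with $H$ symmetric positive definite, we get $H_1^k=H_2^k=H$. The exact subproblems are then those of [1], with $b-By^k$ and $Ax^k$ replaced by $z^k$, and the scheme is an over-relaxed form of Spingarn's decomposition [23].

For the function (8), the penalties act coordinatewise and are given in closed form. They are therefore gradients of separable convex functions, and (16) consists of $m$ scalar monotone equations. For a general norm, the penalties need not be gradients.

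## 4 Convergence rate

### 4.1 The rate of the proposed method

Let

$$\ell_k(z)=U(z^k,\zeta^k)+\langle\nabla_zU(z^k,\zeta^k),z-z^k\rangle.$$

By (b) and (c), $\ell_k(z)\ge U(z,\zeta^k)$ and $\ell_0\equiv U(0,0)$.

**Lemma 4.1** *For all $k\ge0$ and $z\in\mathbb R^m$,*

$$\ell_{k+1}(z)\le\ell_k(z)-\langle\lambda_1^k,A\hat x^k-z\rangle-\langle\lambda_2^k,z+B\hat y^k-b\rangle.\tag{17}$$

*Proof* Put $d=A\hat x^k-z^k$, $e=z^k+B\hat y^k-b$ and $h=z-z^k$. Consider the points

$$w_0=(z^k,\zeta^k),\qquad w_1=(z^k+d,\zeta^k+d),\qquad w_2=(z^k-e,\zeta^k+e).$$

By (11),

$$2\lambda_1^k=\nabla_-U(w_1)-\nabla_+U(w_0),\qquad2\lambda_2^k=\nabla_-U(w_0)-\nabla_+U(w_2).$$

Move from $w_0$ to $w_1$, and then by $(h-d,d-h)$. Property (a), applied to both moves, yields

$$\begin{aligned}U(z,\zeta^k+2d-h)&\le U(w_0)+\langle\nabla_+U(w_0),d\rangle+\langle\nabla_-U(w_1),h-d\rangle\\&=U(w_0)+\langle\nabla_+U(w_0),h\rangle-2\langle\lambda_1^k,d-h\rangle.\end{aligned}$$

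Moving from $w_0$ to $w_2$, and then by $(h+e,h+e)$, yields

$$\begin{aligned}U(z,\zeta^k+2e+h)&\le U(w_0)-\langle\nabla_-U(w_0),e\rangle+\langle\nabla_+U(w_2),h+e\rangle\\&=U(w_0)+\langle\nabla_-U(w_0),h\rangle-2\langle\lambda_2^k,h+e\rangle.\end{aligned}$$

The two second arguments on the left have mean $\zeta^k+d+e=\zeta^{k+1}$. Averaging and using convexity in $\zeta$, we find that $U(z,\zeta^{k+1})$ is at most the right side of (17), for every $z$.

In particular (17) holds at $z=z^{k+1}$. Both sides of (17) are affine in $z$, and they have the same gradient by (16). Hence it holds everywhere. □

**Theorem 4.1** *Let $U$ be admissible with constant $\beta$. For every $t\ge1$ and every $v\in\Omega$ with $\|Ax\|\le D$,*

$$\langle\bar v_t-v,Q(v)\rangle+R\|A\bar x_t+B\bar y_t-b\|\le\frac{\beta DR}{t}+\frac{r\|x^0-x\|_2^2+s\|y^0-y\|_2^2}{2t}.\tag{18}$$

*If all subproblems are solved exactly, then $\operatorname{err}(\bar v_t)\le\beta DR/t$. Any $\beta>\beta_p(E)$ can be achieved, and $\beta=p^*-1$ is achieved for $E=\ell_p^m$.*

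*Proof* By (13) and the correction step,

$$\langle\hat x^k-x,\xi_x^k\rangle\le\langle x^k-x,\xi_x^k\rangle-\frac{\|\xi_x^k\|_2^2}{2r}=\frac r2\big(\|x^k-x\|_2^2-\|x^{k+1}-x\|_2^2\big),\tag{19}$$

and the analogous inequality holds for $y$.

Put $z=Ax=b-By$ and $\hat v^k=(\hat x^k,\hat y^k)$. From (12), (14) and (17),

$$\langle\hat v^k-v,Q(\hat v^k)\rangle\le\ell_k(z)-\ell_{k+1}(z)+\langle\hat x^k-x,\xi_x^k\rangle+\langle\hat y^k-y,\xi_y^k\rangle.\tag{20}$$

By monotonicity, the left side is at least $\langle\hat v^k-v,Q(v)\rangle$. Property (c) gives

$$\ell_0(z)-\ell_t(z)\le U(0,0)-U(z,\zeta^t)\le\beta DR-R\|\zeta^t\|.$$

Since $\zeta^t=t(A\bar x_t+B\bar y_t-b)$, summing (20) and using (19) proves (18). In the exact case, the last two terms of (20) vanish. The values of $\beta$ come from Lemmas 2.1 and 2.2. □

**Remark 4.1** If $Q=\nabla\theta$ for a convex function $\theta$, then (20) also gives (18) with $\theta(\bar v_t)-\theta(v)$ as its first term.

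If a solution $v^*$ has a Lagrange multiplier $\lambda^*$, then $\langle\bar v_t-v^*,Q(v^*)\rangle\ge-\|\lambda^*\|_*\|A\bar x_t+B\bar y_t-b\|$. So for $D\ge\|Ax^*\|$ and $R\ge2\|\lambda^*\|_*$, the exact method satisfies

$$\|A\bar x_t+B\bar y_t-b\|\le2\beta D/t.\tag{21}$$

### 4.2 A fixed number of rounds

The constant $\beta_p(E)$ can be much larger than $\beta_{p,t}(E)$. When the number of rounds is fixed in advance, the smaller constant suffices.

**Theorem 4.2** *Let $\mathcal X$ and $\mathcal Y$ be compact and let $n\ge1$. There is a deterministic splitting method that solves $n+1$ subproblems in total, alternately in $x$ and $y$, and returns $\bar v$ with $\operatorname{err}(\bar v)\le\beta_{p,n}(E)DR/n$.*

*Proof* Put $q(z,\mu)=\langle z,\mu\rangle$ and $\epsilon_k=(-1)^k$. Let $\omega_0=\omega_n=1$, and let $\omega_k=2$ for $0<k<n$. Define

$$G_n(z,\mu)=\beta_{p,n}(E)DR\Big(\frac{\|z/D\|^p}{p}+\frac{\|\mu/R\|_*^{p'}}{p'}\Big),\qquad G_{k-1}=\operatorname{conv}(G_k-\omega_k\epsilon_kq)\quad(k=n,\dots,0).$$

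Here $\operatorname{conv}G(w)$ is the infimum of $\mathbb EG(W)$ over finitely valued $W$ with mean $w$. Unwinding the recursion shows that $G_{-1}(w)$ is an infimum of the quantities

$$\mathbb EG_n(W_n)-\sum_{k=0}^n\omega_k\epsilon_k\,\mathbb Eq(W_k)$$

over martingales $W_k=(Z_k,M_k)$ with mean $w$. Since $\mathbb Eq(W_k)=\mathbb E\langle Z_k,M_n\rangle$, the sum equals

$$\mathbb E\Big\langle\sum_{k=1}^n\epsilon_k(Z_k-Z_{k-1}),M_n\Big\rangle.$$

By Definition 2.1 and the inequalities of Hölder and Young, this is at most $\mathbb EG_n(W_n)$. Thus $G_{-1}\ge0$. As $G_k\ge G_{k-1}+\omega_k\epsilon_kq$, every $G_k$ is finite and convex.

We construct affine functions $S_k\le G_k$, starting from $S_{-1}=0$. Given $S_{k-1}$, the convex function $h_k=(G_k-S_{k-1})/\omega_k$ satisfies $h_k\ge\epsilon_kq$. Let $H$ be the mapping that Lemma 2.3 assigns to $(z,\mu)\mapsto h_k(z,\epsilon_k\mu)$.

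- For even $k$, solve the $x$-subproblem with $P(x)=A^TH(Ax)$, and put $\hat z^k=A\hat x^k$.
- For odd $k$, solve the $y$-subproblem with $P(y)=-B^TH(b-By)$, and put $\hat z^k=b-B\hat y^k$.

These mappings $P$ are maximal monotone because $H$ has full domain. Choose $\hat\mu^k\in H(\hat z^k)$ representing the returned vector $\nu$, and set

$$S_k(z,\mu)=S_{k-1}(z,\mu)+\omega_k\big(\langle z-\hat z^k,\hat\mu^k\rangle+\epsilon_k\langle\hat z^k,\mu\rangle\big).$$

By (9), $S_k\le S_{k-1}+\omega_kh_k=G_k$.

The weights of either parity sum to $n$. Let $\bar x$ and $\bar y$ be the corresponding weighted averages of the answers. For $v\in\Omega$ and $z=Ax$, (10) and monotonicity show that $\langle z-\hat z^k,\hat\mu^k\rangle$ is at least $\langle\hat x^k-x,f(x)\rangle$ for even $k$, and at least $\langle\hat y^k-y,g(y)\rangle$ for odd $k$. Hence

$$n\big(\langle\bar v-v,Q(v)\rangle+\langle A\bar x+B\bar y-b,\mu\rangle\big)\le S_n(z,\mu)\le G_n(z,\mu).$$

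The right side is at most $\beta_{p,n}(E)DR$ when $\|z\|\le D$ and $\|\mu\|_*\le R$. Taking the supremum proves the claim. □

### 4.3 The lower bound

The hard instance gives the even terms of a martingale to one block and the odd terms to the other. We first arrange for these two families to be separated.

**Lemma 4.2** *Let $t,n\ge1$, $T=t+1$ and $0<\delta<\beta_{p,n}(E)/(t+2n)$. There are an $E$-valued martingale $Z_0,\dots,Z_T$ and a random vector $\Lambda$ on the same finite space such that $\mathbb E\|Z_T\|^p<1$, $\mathbb E\|\Lambda\|_*^{p'}<1$, and*

$$\mathbb E\langle Z_j,\Lambda\rangle=\begin{cases}0,&j\text{ even},\\\delta,&j\text{ odd}.\end{cases}$$

*Proof* By Definition 2.1 and duality, there are a martingale $Y_0,\dots,Y_n$ and a random vector $M$ with $\mathbb E\|Y_n\|^p<1$ and $\mathbb E\|M\|_*^{p'}<1$ such that

$$\sum_{k=1}^n|a_k|>\delta(t+2n),\qquad a_k:=\mathbb E\langle Y_k-Y_{k-1},M\rangle.$$

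Let $\vartheta$ be uniform on $[0,1)$ and let $\sigma$ be a uniform sign, independent of each other and of $(Y,M)$. For $\tau\in[0,n]$ put $L(\tau)=\mathbb E\langle Y_{\lfloor\tau+\vartheta\rfloor},M\rangle$. This function is affine on $[k-1,k]$ with slope $a_k$.

Therefore $[0,n]$ contains intervals $[\alpha_i,\alpha_i']$, $1\le i\le I$, with disjoint interiors and listed from left to right, such that

$$|L(\alpha_i')-L(\alpha_i)|=2\delta,\qquad I=\sum_{k=1}^n\Big\lfloor\frac{|a_k|}{2\delta}\Big\rfloor>\frac t2.$$

In particular $2I\ge T$.

Put $\tau_0^\pm=0$ and $\tau_{2i}^\pm=\alpha_i'$. Let $\tau_{2i-1}^+$ and $\tau_{2i-1}^-$ be the endpoints of the $i$th interval, labeled so that $L(\tau_{2i-1}^+)>L(\tau_{2i-1}^-)$. Both sequences are nondecreasing. Define

$$Z_j=Y_{\lfloor\tau_j^\sigma+\vartheta\rfloor},\qquad\Lambda=\sigma M.$$

Given $(\sigma,\vartheta)$, the process $Z$ samples $Y$ at fixed nondecreasing times. So $Z$ is a martingale and $\mathbb E\|Z_T\|^p\le\mathbb E\|Y_n\|^p$. Moreover $\mathbb E\langle Z_j,\Lambda\rangle=\frac12(L(\tau_j^+)-L(\tau_j^-))$, which has the required values. The pair $(Z,\Lambda)$ takes finitely many values, so it can be realized on a finite space. □

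**Theorem 4.3** *Let $t,n,J\ge1$, $0<\delta<\beta_{p,n}(E)/(t+2n)$ and $0<\varepsilon<1$. For all sufficiently large $N$ and every splitting method with $t$ rounds, there are compact convex sets $\mathcal X,\mathcal Y\subset\ell_p^N(E)$, with a common point of norm at most $D$, and a rule for choosing among valid answers, for which the following holds. On the problem*

$$f=0,\qquad g=0,\qquad A=I,\qquad B=-I,\qquad b=0,$$

*with probability at least $1-\varepsilon$ the output satisfies*

$$\operatorname{dist}(\bar x,\mathcal X)+\|\bar x-\bar y\|+\operatorname{dist}(\bar y,\mathcal Y)\ge\delta D.\tag{22}$$

*Proof* By scaling, let $D=1$. The proof has three parts.

**(I) The instance.** Apply Lemma 4.2 with some $\delta'>\delta$, and choose $\eta>0$ with $\delta'-2(T+1)\eta\ge\delta$. Let $C$ be an upper bound for all $\|Z_l-Z_j\|$. From $N$ independent copies of $(Z,\Lambda)$, form

$$z_j=N^{-1/p}\big(Z_j^{(1)},\dots,Z_j^{(N)}\big),\qquad\lambda=N^{-1/p'}\big(\Lambda^{(1)},\dots,\Lambda^{(N)}\big).$$

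By the law of large numbers, with probability tending to one as $N\to\infty$,

$$\|z_T\|\le1,\qquad\|\lambda\|_*\le1,\qquad\big|\langle z_j,\lambda\rangle-\mathbb E\langle Z_j,\Lambda\rangle\big|\le\eta\quad(0\le j\le T).\tag{23}$$

Let $K_j$ be the closed ball with center $z_j$ and radius $(T-j)\eta$. For $1\le k\le T$ put

$$\mathcal X_k=\operatorname{conv}\bigcup_{j\le k,\ j\text{ even}}K_j,\qquad\mathcal Y_k=\operatorname{conv}\bigcup_{j\le k,\ j\text{ odd}}K_j.$$

The instance is $\mathcal X=\operatorname{conv}(\mathcal X_T\cup K_T)$ and $\mathcal Y=\operatorname{conv}(\mathcal Y_T\cup K_T)$. Both sets contain $z_T$.

Fix in advance one answer for each pair consisting of a nonempty compact convex set and a mapping $P$. In round $k$, return the fixed answer for $\mathcal X_k$ if it is valid for $\mathcal X$, and the fixed answer for $\mathcal X$ otherwise. Treat the second block in the same way.

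We append to the method a round $T=t+1$ with the mappings $\partial\|\cdot-\bar x\|$ and $\partial\|\cdot-\bar y\|$. Its answers are nearest points to $\bar x$ in $\mathcal X$ and to $\bar y$ in $\mathcal Y$.

**(II) The answers come from the truncated sets.** Fix the random seed. Consider the *truncated run*, in which round $k$ is always answered from $\mathcal X_k$ and $\mathcal Y_k$. By induction, everything before round $k$ is a function of $z_0,\dots,z_{k-1}$.

Take an answer $(\hat x,\nu)$ of the first block in round $k$, and let $j\in\{k-1,k\}$ be even. The set $\mathcal X_k$ depends only on $z_0,\dots,z_j$, and the block does not see the other block's answers in this round. So $(\hat x,\nu)$ is a function of $z_0,\dots,z_j$.

Since $\hat x$ minimizes $\langle\nu,\cdot\rangle$ over $\mathcal X_k\supseteq K_j$,

$$\langle\nu,\hat x\rangle\le\langle\nu,z_j\rangle-(T-j)\eta\|\nu\|_*.$$

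The minimum of $\langle\nu,\cdot\rangle$ over $K_l$ is $\langle\nu,z_l\rangle-(T-l)\eta\|\nu\|_*$. The set $\mathcal X$ is the convex hull of $\mathcal X_k$ and some of the balls $K_l$ with $l>j$. Hence the answer is valid for $\mathcal X$ provided that

$$|\langle\nu,z_l-z_j\rangle|\le\eta\|\nu\|_*\quad\text{for }j<l\le T.\tag{24}$$

Conditionally on $z_0,\dots,z_j$, the quantity

$$\langle\nu,z_l-z_j\rangle=N^{-1/p}\sum_{i=1}^N\big\langle\nu_i,Z_l^{(i)}-Z_j^{(i)}\big\rangle$$

is a sum of independent centered variables. With $\gamma=\min\{1,2/p\}$, its conditional variance is at most

$$C^2N^{-2/p}\sum_i\|\nu_i\|_*^2\le C^2N^{-\gamma}\|\nu\|_*^2,$$

where we compared the $\ell_2$ and $\ell_{p'}$ norms on $\mathbb R^N$. The same argument applies to the second block, with $j$ odd.

There are at most $2JT^2$ conditions of the form (24). By Chebyshev's inequality, they all hold with probability at least $1-2JT^2C^2\eta^{-2}N^{-\gamma}$. On this event, the actual run coincides with the truncated run.

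**(III) The error.** Suppose that the two runs coincide and that (23) holds. The answers in round $T$ satisfy $\hat x\in\mathcal X_T$ and $\hat y\in\mathcal Y_T$. Therefore

$$\|\hat y-\hat x\|\ge\langle\hat y-\hat x,\lambda\rangle\ge\delta'-2\eta-2T\eta\ge\delta.$$

Since $\hat x$ and $\hat y$ are nearest points, the triangle inequality gives (22).

Thus, for $N$ large enough independently of the method and its seed, (22) and (23) hold together with probability at least $1-\varepsilon$ over the sample. There are finitely many samples. Averaging over the seed, we find one that satisfies (23) and for which (22) has probability at least $1-\varepsilon$ over the seed. □

### 4.4 The optimal rate

**Theorem 4.4** *For every finite-dimensional real normed space $E\neq\{0\}$ and every $1<p<\infty$, the relations (4) hold.*

*Proof* The exact method of Section 3 is a splitting method by Remark 3.1. Theorem 4.1 and (5) give $\mathcal E_{p,t}(E)\le\beta_p(E)/t$. For $t\ge2$, Theorem 4.2 with $n=t-1$ and (5) give

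$$\mathcal E_{p,t}(E)\le\frac{\beta_{p,t-1}(E)}{t-1}\le\frac{2\beta_{p,t}(E)}t.$$

In the instances of Theorem 4.3, every feasible point is a solution, and $\operatorname{err}(\bar v)=R\|\bar x-\bar y\|$ on $\mathcal X\times\mathcal Y$. Letting $\varepsilon\to0$ and letting $\delta$ increase to its bound, we obtain

$$\mathcal E_{p,t}(E)\ge\frac{\beta_{p,n}(E)}{t+2n}\quad\text{for every }n\ge1.$$

The choice $n=t$ gives the lower bound in (4). Letting $t\to\infty$ and then $n\to\infty$ gives the limit. □

**Corollary 4.1** *A real Banach space is UMD if and only if there is a constant $C$ such that $\mathcal E_{p,t}(E)\le C/t$ for all $t$ and all of its finite-dimensional subspaces $E$. The least such $C$ is its UMD constant for the exponent $p$.*

There are superreflexive spaces that are not UMD [24]. So uniform convexity and uniform smoothness of the norm do not guarantee a uniform $O(1/t)$ rate.

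Theorem 4.2 attains the limit in (4) with only one active block in each round. In this worst case, solving the two subproblems in parallel therefore gives no asymptotic gain over solving them in turn.

## 5 Applications

In this section $\mathcal X$ and $\mathcal Y$ are compact, and the subproblems are solved exactly.

### 5.1 Split feasibility problems

Consider finding $x\in\mathcal X$ with $Ax\in\mathcal Y$. This is (1)-(2) with $f=0$, $g=0$, $B=-I$ and $b=0$. Multiplying $U$ by a positive number now changes neither the solutions of the subproblems nor those of (16). The method with the function (8) therefore needs neither $D$ nor $R$. For every solution $x^*$, Theorem 4.1 gives

$$\|A\bar x_t-\bar y_t\|_p\le\frac{(p^*-1)\|Ax^*\|_p}{t}.$$

By Theorem 4.3 with $E=\mathbb R$, no splitting method has such a bound with a smaller constant for all $m$ and $t$, even when $A=I$.

### 5.2 Traffic equilibrium problems

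Let $Ax+By=b$ express the capacities of $m\ge3$ links, with nonnegative matrices and variables. The vector $x$ contains path flows. The vector $y$ contains the slacks, and possibly the flows of a second class whose costs are separable from those of the first.

Divide each row by its capacity. Then $\|Ax\|_\infty\le1$ on $\Omega$, and $\|\lambda^*\|_1$ is the sum over the links of the absolute toll times the capacity.

Use (8) with $p=1+\ln m$, $D=m^{1/p}\le\mathrm e$ and $R\ge2\|\lambda^*\|_1$. Since $\|\lambda^*\|_{p'}\le\|\lambda^*\|_1$, inequality (21) gives

$$\|A\bar x_t+B\bar y_t-b\|_\infty\le\frac{2\mathrm e\ln m}{t}.$$

This bounds the relative overload of every link, in any network. The corresponding estimate for a quadratic penalty has a factor of order $\sqrt m$ in place of $\ln m$.

## 6 Conclusions

We determined the minimax error of two-block splitting with compact feasible sets, on $\ell_p$-sums of arbitrarily many copies of any norm, $1<p<\infty$. The result holds within an absolute factor for every $t\ge2$, and with the exact constant as $t\to\infty$. For the $\ell_p$ norms, an explicit parallel method attains this constant.

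The rates are ergodic and count rounds of subproblems. We make no claim about convergence of the individual iterates, or about the cost of evaluating the penalties for a general norm. We also leave open whether the factor $\ln m$ in Section 5.2 is necessary, and whether gradient penalties attain the UMD constant in every norm.
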